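# A Counting Proof of the Loss Bound in Lee's Model of Deflection Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lee obtained two coding theorems for packet switches. The principal one states that, in a homogeneous traffic model with offered load at most one, the loss probability of a Clos network with deflection routing decays exponentially with its length. The other bounds the smoothness of scheduling by entropy. We give elementary proofs of both.**

**1. The loss bound follows from counting the packets deflected in two adjacent stages. We assume only that, on average, each stage deflects no larger a fraction of the packets in each routing state than in Lee's model. No Markov property, exit-time distribution or generating function is needed. We recover Lee's exact bound and correct its simplified form for odd network lengths.**

**2. For rational weights, Shannon's code lengths give a deterministic periodic scheduling whose smoothness is within half a bit of the entropy. Its frame may be a multiple of the original frame.**

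## I. Introduction

A switch without buffers can resolve contention by sending each losing packet down a wrong link and letting it try again. Extra stages then protect packets much as extra bits protect a message. Lee [1] developed a series of such parallels between switching and Shannon's theory [2]. His conclusion singles out two results, on deflection routing and on smoothness of scheduling. We take the first, [1, Theorem 2], as the main theorem, since it is presented as the counterpart of Shannon's main theorem. We also prove the second, [1, Theorems 9 and 10].

***Deflection routing***. The proof in [1] follows one packet through a Markov chain. It finds the generating function of the exit time, inverts it into hyperbolic functions, sums the tail separately for each parity, and extracts the dominant term. Our proof counts traffic instead. A packet that is still in the network must have been deflected in one of the last two stages. A union bound over these stages already proves exponential decay, and avoiding the double count gives Lee's exact bound.

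For independent trials, this is the classical problem of success runs. The recurrence (4) below is then a well-known equality, and rescaling it by its characteristic root is a standard device of renewal theory [3]. Further bounds and elementary derivations for independent trials appear in [4], [5]. Independent deflections also underlie the information-theoretic delay bounds of Hajek and Cruz [6]. Our observation is that the recurrence holds as an inequality, by a direct count, whatever the dependence between stages.

***Smoothness of scheduling***. The upper bound in [1] is inferred from a random scheduling that has no frame. We construct a frame directly by rounding the ideal interstate times up to powers of two. This rounding is Shannon's choice of code lengths [2]. It was used for pinwheel scheduling by Holte et al. [7], and a related rounding was used for quasi-regular sequences by Kempe, Schulman and Tamuz [8]. We add only the observation that it yields Lee's half-bit bound.

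Section II proves the main theorem and compares the result with the formulas of [1]. Section III treats scheduling, and Section IV concludes.

## II. Loss Probability of Deflection Routing

### A. Network and Traffic Model

The cascaded Clos network has $L$ stages of $N=nk$ links, with $n\times n$ and $k\times k$ modules in alternate stages. A packet enters in state $Q$. At each stage it either wins the link it requests or is deflected. A success takes it from $Q$ to $R$, or from $R$ to its destination. A deflection puts it in state $Q$. Packets that remain after stage $L$ are lost.

Let $0<\rho\le1$ be the offered load per input and $\rho'$ the carried load per output, so that $P_{loss}=(\rho-\rho')/\rho$. Lee's worst-case probabilities of success and deflection are

$$p=\frac{1-e^{-\rho}}{\rho},\qquad q=1-p. \tag{1}$$

Since $p=\int_0^1e^{-\rho x}\,dx$, we have $0<q\le 1/e$.

***Definition** 1:* The traffic satisfies the *deflection condition* if, at every stage and for each state $Q$ and $R$, the expected number of packets that arrive in that state and are deflected is at most $q$ times the expected number that arrive in that state.

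In the homogeneous traffic model of [1], every attempt fails with probability $q$, independently of the packet's past. The condition then holds with equality. It also allows the failure probabilities to vary with the stage, the module size and the packet's history. Like Lee's stronger hypothesis, it is an assumption about the traffic inside the network, and we do not derive it from the input distribution.

### B. Counting the Remaining Packets

Let $u_t$ be the expected number of packets remaining after stage $t$, divided by the offered traffic $N\rho$. The sequence is nonincreasing, with $u_0=u_1=1$ and $u_L=P_{loss}$.

A packet remaining after stage $t\ge2$ was deflected at stage $t$ or at stage $t-1$. Hence $u_t\le qu_{t-1}+qu_{t-2}\le2q\,u_{t-2}$, and

$$P_{loss}\le(2q)^{\lfloor L/2\rfloor}\le(2/e)^{\lfloor L/2\rfloor}. \tag{2}$$

Thus $P_{loss}\to0$ and $\rho'\to\rho$ as $L\to\infty$, uniformly in the switch size. This already proves [1, Theorem 2] as it is worded.

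The same count gives the sharp constants. Let $a$ be the positive root of $qa+pqa^2=1$. Then $a>1$, because $q+pq=1-p^2<1$. Put

$$r=pqa^2=1-qa\in(0,1),\qquad c=\frac1{1-r^2}.$$

***Theorem** 1:* If $0<\rho\le1$ and the deflection condition holds, then for every $L\ge1$,

$$P_{loss}=\frac{\rho-\rho'}{\rho}\le c\,a^{-L}\left(1-(-r)^{L+2}\right)\le a^{1-L}. \tag{3}$$

The first inequality is an equality in Lee's Markov model.

*Proof:* Let $t\ge2$, and let $x\le qu_{t-2}$ be the traffic deflected at stage $t-1$, in the same units as $u_t$. This traffic is in state $Q$, so all of it remains after stage $t$. The other $u_{t-1}-x$ is in state $R$, and remains only if it is deflected. Therefore

$$u_t\le x+q(u_{t-1}-x)=qu_{t-1}+px\le qu_{t-1}+pq\,u_{t-2}, \tag{4}$$

with equality throughout in Lee's model. Multiplying by $a^t$, we see by induction that $a^tu_t\le w_t$, where

$$w_0=1,\qquad w_1=a,\qquad w_t=(1-r)w_{t-1}+rw_{t-2}. \tag{5}$$

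Each new term is an average of the previous two, so $w_t\le a$.

Finally, $w_t=c(1-(-r)^{t+2})$. Indeed, both $1$ and $(-r)^t$ satisfy the recurrence in (5). The proposed expression equals $1$ at $t=0$, and at $t=1$ it equals

$$\frac{1+r^3}{1-r^2}=\frac{(1-r)^2+r}{1-r}=\frac{q^2a^2+pqa^2}{qa}=a. \qquad\square$$

The restriction on the load is necessary. At most $N$ packets cross the first stage in a time slot, so $\rho>1$ forces $P_{loss}\ge1-1/\rho$ for every $L$.

### C. Comparison with Lee's Formulas

This subsection only matches notation and is not part of the proof. Put $\Delta=\sqrt{q^2+4pq}$. The quadratic formula gives $a=2/(q+\Delta)$, and so $\Delta=(1+r)/a$. Consequently

$$\frac{(q+\Delta)^2}{4q\Delta}=\frac1{qa(1+r)}=c.$$

Thus $a$ and $c$ are the constants of [1], with $a\approx1.4285$ and $c\approx1.2906$ at $\rho=1$. Lee's parameter $\theta$ satisfies $e^{-2\theta}=r$. The middle bound in (3) is therefore exactly the pair of expressions following [1, (10)]: the hyperbolic sine for even $L$ and the hyperbolic cosine for odd $L$.

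For even $L$, (3) implies the simplified bound $P_{loss}\le ca^{-L}$ of [1, (12)]. For odd $L$, that bound is false in Lee's own model, because it omits the factor $1+r^{L+2}$. For example, at $\rho=1$ and $L=3$ the model gives $P_{loss}\approx0.4534$, while $ca^{-3}\approx0.4428$. The exponent is unaffected. The smallest coefficient of $a^{-L}$ that is valid for all $L\ge1$ is $a$, by (3) and the case $L=1$.

## III. Scheduling by Shannon's Code Lengths

### A. Entropy Bounds on Smoothness

Consider a capacity decomposition $C=\sum_{i=1}^K\phi_iP_i$. As in [1], the weights $\phi_i$ are positive multiples of $1/F$ for an integer $F$, and they sum to one. Their entropy is $H=\sum_i\phi_i\log(1/\phi_i)$, with logarithms to base 2.

***Definition** 2:* A *scheduling* with frame size $T$ is a cyclic sequence of $T$ slots in which state $P_i$ occupies $n_i=\phi_iT$ slots. Let $X^{(i)}_1,\dots,X^{(i)}_{n_i}$ be the cyclic distances between successive occurrences of $P_i$, called its interstate times. The *smoothness* of $P_i$ and that of the scheduling are

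$$S_i=\frac12\log\Big(\frac1{n_i}\sum_{j=1}^{n_i}\big(X^{(i)}_j\big)^2\Big),\qquad S=\sum_{i=1}^K\phi_iS_i.$$

These quantities are written $L_i$ and $L$ in [1].

***Theorem** 2:* For weights as above, every scheduling satisfies

$$\sum_{i=1}^K2^{-S_i}\le1,\qquad S\ge H, \tag{6}$$

with equality when $X^{(i)}_j=1/\phi_i$ for all $i,j$. Moreover, there is a scheduling, whose frame size is a multiple of $F$ smaller than $2F^2$, such that $S_i<\log(1/\phi_i)+\frac12$ for every $i$. For this scheduling,

$$H\le S<H+\tfrac12. \tag{7}$$

*Proof:* The interstate times of $P_i$ have mean $T/n_i=1/\phi_i$. Their mean square is at least the square of the mean, and at most the mean times the maximum. Hence

$$\frac1{\phi_i^2}\le2^{2S_i}\le\frac{\max_jX^{(i)}_j}{\phi_i}. \tag{8}$$

The left inequality gives (6) and its equality case, just as in [1].

For the upper bound, let $d_i$ be the power of two with $1/\phi_i\le d_i<2/\phi_i$. Number the states so that $d_1\le\dots\le d_K$, and let $T=\operatorname{lcm}(F,d_K)<2F^2$. Fill the frame in two steps.

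- Step 1. For $i=1,\dots,K$, give $P_i$ all the slots in one vacant residue class modulo $d_i$.
- Step 2. Distribute the remaining slots in any way that brings each $P_i$ to $n_i$ slots.

Step 1 is possible because every earlier $d_j$ divides $d_i$. The occupied slots are thus a union of classes modulo $d_i$, and they form a fraction $\sum_{j<i}1/d_j\le\sum_{j<i}\phi_j<1$ of the frame. Step 2 is possible because $T/d_i\le n_i$ and $\sum_in_i=T$.

Every interstate time of $P_i$ is now at most $d_i<2/\phi_i$. The right inequality in (8) gives $S_i<\log(1/\phi_i)+\frac12$, and averaging with weights $\phi_i$ gives (7). □

Theorem 10 of [1] permits a scheduling with any frame or with none, so the longer frame does not weaken it.

For example, the weights $\frac12,\frac13,\frac16$ give $d_i=2,4,8$ and $T=24$. Step 1 produces three copies of

$$P_1\,P_2\,P_1\,P_3\,P_1\,P_2\,P_1\,\ast$$

and Step 2 fills the three vacancies with $P_2,P_2,P_3$.

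### B. Comparison with Source Coding

The integers $\ell_i=\log d_i=\lceil\log(1/\phi_i)\rceil$ are Shannon's code lengths. Write the residue given to $P_i$ with $\ell_i$ binary digits, least significant first. The residue classes are disjoint, so these words form a prefix code. If $\bar\ell=\sum_i\phi_i\ell_i$ is its average length, then (8) gives

$$S\le\frac{H+\bar\ell}{2}.$$

Lee's half bit is therefore half of the one bit in Shannon's bound $\bar\ell<H+1$.

## IV. Conclusion

The exponential loss bound for deflection routing depends only on the average deflection rates at each stage. Once these are bounded as in Definition 1, a count over two adjacent stages gives the exact bound, and Lee's Markov model is the worst case. The half-bit bound for smooth scheduling needs no randomness, since a prefix code supplies the frame.
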